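\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\kl}{\operatorname{kl}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Bootstrap Debiasing Can Amplify the Bias of the Best Arm\\ under UCB and Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao and Xiong proposed to debias the sample means of a bandit experiment by rerunning the algorithm on resampled rewards. For Explore-Then-Commit with two Gaussian arms, they showed that the bias decays at the same rate in the real and bootstrap worlds. They left UCB and Thompson sampling open. We analyze these algorithms at a fixed instance, for its unique best arm. With $K$ arms, bounded rewards and horizon $T$, the bias is $-T^{-\gamma+o(1)}$ whenever an explicit large-deviation exponent $\gamma$ is below $3/2$, and Efron's bootstrap recovers $\gamma$ from one experiment. Matching the rate, however, turns out to be harmful. If the runner-up's reward is not constant, there is an explicit $\bar\gamma<\gamma$ with the following property. When $\bar\gamma<3/2$, \emph{every} nonnegative correction that matches the decay rate across instances leaves a positive bias of at least $T^{-\bar\gamma+o(1)}$. For Beta--Bernoulli Thompson sampling, this is the exact order of the bias after the bootstrap correction, even though the bootstrap model is correctly specified. For two Gaussian arms with $\gamma<3/2$, we find the bias to first order and obtain a lognormal limit for the ratio of the two worlds' biases.
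\end{abstract}

\section{Introduction}

A bandit experiment usually ends with one arm being deployed and its sample mean being reported. That sample mean is biased, because the number of observations depends on the observations themselves \cite{nie,shin}. Chen, Gao and Xiong \cite{cgx} proposed a remedy that needs neither propensity scores nor a reward model. One fits a distribution to each arm, reruns the algorithm in this \emph{bootstrap world}, and subtracts the bias found there.

Their theory concerns Explore-Then-Commit (ETC) with two arms. It compares the logarithms of the biases in the two worlds, and shows that their ratio tends to one for Gaussian rewards. For other rewards the rate depends on the tails, which they expected to be difficult for any bootstrap to capture, including Efron's. Their first open problem is to analyze the procedure under UCB and Thompson sampling (TS). We do so for the best arm.

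\textbf{Motivating Example.} Two treatments succeed with probabilities $0.5$ and $0.4$, and TS allocates $T$ patients between them. Usually the better treatment receives almost everyone, and its sample mean is very accurate. With polynomially small probability it begins with a long run of failures and is abandoned. We show that these rare experiments determine its bias, which is about $-T^{-1.357}$.

The bootstrap can reproduce such failures even though the real experiment contains none. But their probability is a power of $T$ whose exponent depends on the \emph{worse} treatment, and that treatment has been tried only $O(\log T)$ times. Overestimating its mean by $\epsilon$ has probability $T^{-O(\epsilon^2)}$, while it multiplies the correction by $T^{\Omega(\epsilon)}$. For small $\epsilon$ the second effect wins. The corrected estimator therefore has a positive bias, which is eventually larger than $T^{-1.33}$.

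\textbf{Our Contribution.} We consider UCB, Gaussian TS and Beta--Bernoulli TS at a fixed instance with a unique best arm.
\begin{enumerate}
\item For bounded rewards and any number of arms, we determine the decay exponent $\gamma$ of the best arm's bias when $\gamma<3/2$. Otherwise the bias is at most $T^{-3/2+o(1)}$ in size (Theorem~\ref{thm:real}).
\item Efron's bootstrap recovers this exponent. The Gaussian multiplier bootstrap can miss it, already with two arms (Theorem~\ref{thm:boot}).
\item Our main result is that matching the decay rate forces over-correction (Theorems~\ref{thm:nogo} and~\ref{thm:exact}).
\item For two Gaussian arms and $\gamma<3/2$, we obtain the bias with its constant, and the limit law of the ratio of the biases themselves (Proposition~\ref{prop:gauss} and Theorem~\ref{thm:gauss}).
\end{enumerate}

\textbf{Informal Result.} Suppose that rewards are bounded, the best arm's reward can fall below the runner-up's mean, and the runner-up's reward is not constant. Suppose also that the exponent $\bar\gamma$ in \eqref{eq:gbar} is below $3/2$. Then every nonnegative correction that matches the decay rate across instances reverses any polynomially larger negative bias and leaves a bias exceeding the original one by a power of $T$. For Beta--Bernoulli TS we identify the exact exponent after the correction of \cite{cgx}.

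The loss can be large. Section~\ref{sec:examples} gives a two-armed Bernoulli example, with a small exploration constant, in which the correction raises the size of the bias from at most $T^{-3/2+o(1)}$ to at least $T^{-0.47}$.

\textbf{Related Work.} The sign of the bias is studied in \cite{nie,shin}, and a covariance formula for it appears in \cite{bowden}. The sharpest results we know are those of Wang, Chen and Lu \cite{wang} for stable index algorithms. Their leading-order formula sets aside a unique optimal arm, whose bias is smaller, and they list TS as an open direction. Simulation in a fitted bandit model is also used for inference on the average reward \cite{praharaj}.

Polynomial tails for the regret of UCB go back to \cite{audibert}. Fan and Glynn \cite{fragility} expressed the tail exponent as an infimum of ratios of divergences. The form of our exponent $\gamma$, and the change of measure that bounds the probability of abandoning the best arm from below, come from their work. What we add is the passage from that probability to the signed bias, the first-order Gaussian formula, and the analysis of the bootstrap.

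Laws of large numbers for the pull counts are known \cite{typical,han}. We prove the version we need, for instances that vary with $T$, using an argument from \cite{agrawal}. Glynn and Juneja \cite{glynn} found a related difficulty in ordinal optimization, where estimated rate functions have large deviations of their own.

\textbf{Notations.} We write $L=\log T$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $\kl$ is the Bernoulli relative entropy. Bootstrap-world quantities carry a star. The log moment generating function of arm $k$ is $\eta_k$, and its Legendre--Fenchel transform is $\Lambda_k(x)=\sup_\lambda\{\lambda x-\eta_k(\lambda)\}$.

\section{Problem Formulation}

An instance $P=(P_1,\dots,P_K)$ consists of $K\ge2$ reward distributions, with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and variances $\sigma_k^2$. The $i$th pull of arm $k$ returns $X_{k,i}\sim P_k$. These variables are independent, and we call their array the \emph{table}. Let $\bar X_{k,n}$ be the average of the first $n$ rewards of arm $k$. Let $a_t$ be the arm pulled in round $t$, and let $N_k(t)$ be the number of pulls of arm $k$ through round $t$. Put $N_k=N_k(T)$ and $\hat\mu_k=\bar X_{k,N_k}$. We study
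\[
b_T(P)=\E_P[\hat\mu_1]-\mu_1,\qquad p_T(P)=\PR_P(N_1\le T/2).
\]

\subsection{The Algorithms}

Each algorithm first pulls every arm once. In round $t>K$ it pulls the arm with the largest score $\theta_{k,t}$, breaking ties by a fixed priority. The following table gives the score of an arm with $n$ pulls and sample mean $x$, together with a divergence $d$ attached to the algorithm. The constant $c>0$ is fixed, and random scores are drawn independently given the past.
\[
\begin{array}{lll}
\text{UCB:}&\theta=x+\sqrt{c\log t/n},&d(x,y)=(x-y)^2/c;\\[2pt]
\text{Gaussian TS:}&\theta\sim N\bigl(x,c/(2n)\bigr),&d(x,y)=(x-y)^2/c;\\[2pt]
\text{Beta TS:}&\theta\sim\mathrm{Beta}\bigl(1+nx,\,1+n(1-x)\bigr),&d(x,y)=\kl(x,y).
\end{array}
\]
The UCB of \cite{cgx} has $c=1$. Gaussian TS uses a flat prior and working variance $c/2$. Beta TS is used only with Bernoulli rewards.

\subsection{The Bootstrap Correction}

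Efron's bootstrap (EB) takes $P_k^*$ to be the empirical distribution of the observed rewards of arm $k$. For Bernoulli rewards it coincides with the parametric bootstrap. The Gaussian multiplier bootstrap (MB) takes $P_k^*=N(\hat\mu_k,\hat\sigma_k^2)$, where $\hat\sigma_k^2$ is the empirical variance. Write $b_T^*=b_T(P^*)$ and $p_T^*=p_T(P^*)$. These always refer to arm 1, whether or not it is the best arm of $P^*$.

The estimator of \cite{cgx} and its bias are
\[
\tilde\mu_1=\hat\mu_1-b_T^*,\qquad \tilde b_T=b_T-\E_P[b_T^*].
\]
In practice $b_T^*$ is replaced by an average over $B$ simulated experiments. This leaves $\tilde b_T$ unchanged, so our statements about $\tilde b_T$ hold for every $B\ge1$.

\section{Theoretical Results for UCB and Thompson Sampling}

Call round $t$ a \emph{skip} if $a_t\ne1$. Define
\[
M_t=\sum_{i\le N_1(t)}(X_{1,i}-\mu_1),\qquad D_t=N_1(t)+T-t.
\]
Thus $D_t$ is the largest final count that arm 1 can still reach after round $t$.

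\begin{lemma}\label{lem:identity}
For integrable rewards with arbitrary means,
\begin{equation}\label{eq:skip}
b_T=\E\sum_{t\le T:\,a_t\ne1}\frac{M_t}{D_t(D_t+1)}.
\end{equation}
If $K=2$, then $b_T\le0$ under each of the three algorithms.
\end{lemma}

The sign statement is known \cite{nie,shin}. Identity \eqref{eq:skip} shows where the bias comes from. A skip has weight of order $T^{-2}$, unless arm 1 has already lost most of the horizon.

\subsection{Two Arms with Gaussian Rewards}

Let $K=2$, $P_k=N(\mu_k,\sigma_k^2)$ and $\Delta=\mu_1-\mu_2$. Put $\gamma_G=c/(2\sigma_1^2)$ and
\[
(u_T,\omega)=
\begin{cases}
\bigl(\sqrt{c\log T},\ 1\bigr)&\text{for UCB},\\
\bigl(\sqrt{c/2}\;\bar\Phi^{-1}(1/T),\ \Gamma(1+\gamma_G)\bigr)&\text{for Gaussian TS},
\end{cases}
\]
where $\Gamma$ is Euler's gamma function.

\begin{proposition}\label{prop:gauss}
Under UCB or Gaussian TS with two Gaussian arms,
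\[
b_T=-(1+o(1))\,\omega\,\sigma_1\,\phi\Bigl(\frac{\Delta+u_T}{\sigma_1}\Bigr)=-T^{-\gamma_G+o(1)},
\]
uniformly over compact sets of parameters with $\Delta>0$, $\sigma_2\ge0$ and $\gamma_G<3/2$.
\end{proposition}

The leading term comes entirely from experiments in which the best arm is pulled once. The proposition covers the UCB of \cite{cgx} with unit variances, where $\gamma_G=1/2$. It also covers correctly specified Gaussian TS, where $\gamma_G=1$. Because it is uniform, it applies in the bootstrap world too.

\begin{theorem}\label{thm:gauss}
Fix an instance as in Proposition~\ref{prop:gauss} with $\sigma_2>0$, and put $\rho=\Delta\sigma_2/\sigma_1^2$. Under MB, the ratio $b_T^*/b_T$ converges in distribution to $e^{\rho Z}$, where $Z\sim N(0,1)$. Moreover,
\[
\liminf_{T\to\infty}\frac{\tilde b_T}{|b_T|}\ge e^{\rho^2/2}-1>0.
\]
\end{theorem}

The correction thus has the right median but too large a mean. It eventually reverses the sign of the bias, and it increases the size of the bias if $\rho>\sqrt{2\log2}$.

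\subsection{General Bounded Rewards}

We now allow any $K\ge2$ and any of the three algorithms.

\begin{assumption}\label{ass}
Rewards lie in $[0,1]$, arm 1 is the unique best arm, and $\PR(X_{1,1}<\mu_2)>0$. Under Beta TS, rewards are Bernoulli.
\end{assumption}

For $y<\mu_1$ define
\begin{equation}\label{eq:gamma}
\gamma(y)=\inf\Bigl\{\frac{\Lambda_1(x)}{d(x,y)}:\ x<y,\ \Lambda_1(x)<\infty\Bigr\},\qquad \gamma=\gamma(\mu_2).
\end{equation}
An arm with sample mean $x$ is abandoned in favor of an arm with mean $y$ after about $L/d(x,y)$ pulls. Each of these pulls costs $\Lambda_1(x)$ in log probability, which explains the formula. Assumption~\ref{ass} gives $0<\gamma<\infty$. For Gaussian rewards and quadratic $d$, formula \eqref{eq:gamma} gives $\gamma(y)=\gamma_G$. For Beta TS it gives (Appendix~\ref{app:real})
\begin{equation}\label{eq:beta}
\gamma(y)=\frac{\log(1-\mu_1)}{\log(1-y)}.
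\end{equation}

\begin{theorem}\label{thm:real}
Under Assumption~\ref{ass}, $p_T=T^{-\gamma+o(1)}$, and
\[
b_T=-T^{-\gamma+o(1)}\ \text{ if }\gamma<3/2,\qquad |b_T|\le T^{-3/2+o(1)}\ \text{ if }\gamma\ge3/2.
\]
The same conclusions hold along every sequence of instances on $[0,1]$ (Bernoulli for Beta TS) that converges weakly to $P$ as $T\to\infty$.
\end{theorem}

The delicate part is the sign. An abandoned arm may be revived just before the horizon and acquire a positive error. We show that the positive terms of \eqref{eq:skip} are too small to cancel the negative ones.

\begin{theorem}\label{thm:boot}
Let Assumption~\ref{ass} hold. The following limits are in probability.
\begin{enumerate}
\item[(a)] Under EB, $\log p_T^*/\log p_T\to1$. If $\gamma<3/2$, then $\PR(b_T^*<0)\to1$ and $\log|b_T^*|/\log|b_T|\to1$.
\item[(b)] Let $K=2$, use UCB or Gaussian TS, and suppose $\gamma_G=c/(2\sigma_1^2)<3/2$. Under MB, $\log|b_T^*|/\log T\to-\gamma_G$. If also $\gamma_G<\gamma$, then $\tilde b_T\ge T^{-\gamma_G+o(1)}$.
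\end{enumerate}
\end{theorem}

So EB does capture the relevant tail behavior. From a single experiment it also estimates the exponent of the probability of abandoning the best arm, for every value of $\gamma$.

\subsection{The Bias after Correction}

Suppose that $P_2$ is not a point mass. Let $\mathcal Y=\{\eta_2'(\lambda):\lambda\ge0\}\cap[\mu_2,\mu_1)$. For $y\in\mathcal Y$, let $P^{(y)}$ be the instance obtained by exponentially tilting $P_2$ to have mean $y$. For Bernoulli rewards, this just replaces $\mu_2$ by $y$. Define
\begin{equation}\label{eq:gbar}
I(y)=\frac{\Lambda_2(y)}{d(y,\mu_1)},\qquad \bar\gamma=\inf_{y\in\mathcal Y}\{I(y)+\gamma(y)\}.
\end{equation}
The first term is the cost of mistaking the runner-up's mean for $y$ in the real world. The second is the cost of then abandoning arm 1 in the bootstrap world.

A \emph{correction} $S_T$ is any function of the observed actions and rewards. It \emph{matches the decay rate} at an instance if $\log S_T/\log|b_T|\to1$ in probability there. This is the property established for ETC in Theorem~1 of \cite{cgx}.

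\begin{theorem}\label{thm:nogo}
Let Assumption~\ref{ass} hold, and suppose that $P_2$ is not a point mass.
\begin{enumerate}
\item[(a)] We have $\bar\gamma<\gamma$.
\item[(b)] Suppose $\bar\gamma<3/2$. Let $S_T\ge0$ match the decay rate at every $P^{(y)}$ with $\gamma(y)<3/2$. Then
\[
\E_P[\hat\mu_1+S_T]-\mu_1\ge T^{-\bar\gamma+o(1)},\qquad\text{whereas}\qquad |b_T|\le T^{-\min(\gamma,3/2)+o(1)}.
\]
This applies to the EB correction $-b_T^*$ if $K=2$, and to its positive part for every $K$.
\item[(c)] If $y\in\mathcal Y$ and $\gamma(y)<1/2$, then EB satisfies $\E_P(\tilde\mu_1-\mu_1)^2\ge T^{-I(y)-2\gamma(y)+o(1)}$. In contrast, $\E_P(\hat\mu_1-\mu_1)^2=O(1/T)$ if $\gamma>1$.
\end{enumerate}
\end{theorem}

Part (b) makes no assumption about how the correction is computed. A method that avoids its conclusion must allow negative corrections or give up matching the rate. The next theorem shows that the bound is attained by the unmodified procedure of \cite{cgx}.

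\begin{theorem}\label{thm:exact}
Consider Beta TS with any $K\ge2$ and Bernoulli means $1>\mu_1>\mu_2>0$. If $\bar\gamma<3/2$, then under EB
\[
\tilde b_T=+\,T^{-\bar\gamma+o(1)},\qquad
\bar\gamma=\inf_{\mu_2\le y<\mu_1}\Bigl\{\frac{\kl(y,\mu_2)}{\kl(y,\mu_1)}+\frac{\log(1-\mu_1)}{\log(1-y)}\Bigr\}.
\]
\end{theorem}

The upper bound must control experiments in which a suboptimal arm looks as good as arm 1 at time $T$. We use the fact that TS leaves such states quickly, so it is unlikely to be in one exactly at the horizon.

\section{Numerical Examples}\label{sec:examples}

The numbers below are evaluations of our formulas for two Bernoulli arms, not simulations. For UCB and Gaussian TS, Pinsker's inequality gives $\gamma\ge2c(\mu_1/\mu_2)^2$.

\emph{Beta TS with EB.} For means $(0.5,0.4)$, formula \eqref{eq:beta} gives $\gamma\approx1.357$. Taking $y=0.415$ gives $\bar\gamma<1.33$.

\emph{UCB or Gaussian TS with MB.} Take $c=1/2$ and means $(0.6,0.3)$. Then $\gamma\ge4$ and $\gamma_G=25/24$. The correction raises the size of the bias from at most $T^{-3/2+o(1)}$ to at least $T^{-25/24+o(1)}$.

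\emph{UCB or Gaussian TS with EB.} Take $c=0.04$ and means $(0.5,0.1)$, so that $\gamma\ge2$. The sample mean has bias at most $T^{-3/2+o(1)}$ in size, and mean squared error $O(1/T)$. At $y=0.3$ we have $I(y)<0.154$ and $\gamma(y)\le c\log2/y^2<0.309$. For large $T$, the corrected estimator therefore has bias at least $T^{-0.47}$ and mean squared error at least $T^{-0.78}$. More generally, take $\mu_1=1/2$ and $c=4\mu_2^2$, and let $\mu_2\downarrow0$. Then $\gamma\ge2$ throughout, while the same choice of $y$ shows that $\bar\gamma\to0$.

\section{Conclusions, Limitations and Future Research}

Under UCB and TS, agreement of decay rates between the two worlds does not justify correcting the best arm. In the range covered by Theorem~\ref{thm:nogo}, it forces a nonnegative correction to make the bias worse. The cause is the logarithmic sample size of the runner-up, which is also what gives these algorithms their low regret.

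Our results are asymptotic and concern a unique best arm. They say nothing against correcting suboptimal arms, and they do not contradict the gains reported in \cite{cgx} at $T=100$. We do not determine exponents of $3/2$ or more. For UCB and Gaussian TS we bound the corrected bias only from below, and with three or more arms that bound concerns the positive part of the correction. Matching upper bounds for these two algorithms remain open, as does the effect of iterating the bootstrap.

\appendix

\section{Proof of Lemma~\ref{lem:identity}}

The process $M_t/D_t$ starts at zero and ends at $\hat\mu_1-\mu_1$, and $D_t\ge N_1\ge1$. If $a_t=1$, then $D_t=D_{t-1}$, so the increment has conditional mean zero. At a skip, $M_t=M_{t-1}$ and $D_t=D_{t-1}-1$, so the increment is $M_t/(D_t(D_t+1))$. Summing proves \eqref{eq:skip}.

Let $K=2$. Generate the scores by applying their quantile functions to independent uniform variables indexed by arm and round. For a fixed count, a score is then nondecreasing in the sample mean. Compare two runs that differ only in that the second has larger rewards for arm 1. Whenever their counts agree, a pull of arm 1 in the first run implies one in the second. Counts change by at most one per round, so they cannot cross. Hence $N_1$ is nondecreasing in each $X_{1,i}$.

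Now write
\[
\hat\mu_1=X_{1,1}+\sum_{n=1}^{T-1}\I{N_1>n}\frac{X_{1,n+1}-\bar X_{1,n}}{n+1}.
\]
The event $\{N_1>n\}$ is independent of $X_{1,n+1}$. Therefore $b_T=-\sum_n\operatorname{Cov}(\bar X_{1,n},\I{N_1>n})/(n+1)$. Condition on arm 2's rewards and the uniform variables. Each covariance is then nonnegative by Harris's inequality, which says that nondecreasing functions of independent variables are nonnegatively correlated. \qed

\section{Estimates for the Three Algorithms}

In the appendices, $T$ is large and the instance may depend on $T$. A \emph{level} $y$ is a deterministic point of a fixed compact interval $J$, with $J\subset(0,1)$ for Beta TS. Estimates are uniform over levels, and over subgaussian instances with bounded means and variance proxies. The constant $C$ may change from line to line.

An event is \emph{negligible} if its probability is $O(T^{-A})$ for every $A$, and a quantity is negligible if it has this size. Negligible events contribute negligibly to \eqref{eq:skip}. This follows from the Cauchy--Schwarz inequality, because the weights sum to at most one and $\E\max_{t\le T}M_t^2=O(T)$.

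We have $(x-y)^2/C\le d(x,y)\le C(x-y)^2$. Define the \emph{depth}
\[
V_{k,n}(y)=n\,d(\bar X_{k,n},y)\,\I{\bar X_{k,n}<y}.
\]
Consider an arm with count $n$, sample mean $x$ and depth $V$. Under UCB, its score exceeds $y$ if and only if $V<\log t$. Under either version of TS,
\begin{align}
&\PR(\theta>y)\le e^{-nd(x,y)}\ \ (x\le y),\qquad \PR(\theta\le y)\le e^{-nd(x,y)}\ \ (x\ge y),\label{eq:S1}\\
&\PR(\theta>y)\ge\frac{e^{-V}}{C(n+V)}.\label{eq:S2}
\end{align}
For Gaussian TS these are the usual bounds on $\bar\Phi$. For Beta TS, $\PR(\theta>y)=\PR(\mathrm{Bin}(n+1,y)\le nx)$. Comparison with $\mathrm{Bin}(n,y)$ and Chernoff's bound give \eqref{eq:S1}. The same identity gives
\begin{equation}\label{eq:bin}
\PR(\theta>y)\ge(1-y)\,\PR(\mathrm{Bin}(n,y)\le nx).
\end{equation}
The last probability is at least $e^{-n\kl(x,y)}/(n+1)$, and it is at least $1/2$ if $x\ge y$. This proves \eqref{eq:S2}.

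\begin{lemma}\label{lem:typical}
Fix a level $y$. Outside a negligible event, the following hold for all arms and all rounds up to $T$.
\begin{enumerate}
\item[(a)] $|\bar X_{k,n}-\mu_k|\le L/\sqrt n$ for all $n\le T$.
\item[(b)] An arm with at least $L^5$ pulls has score at most $y$ if $\mu_k\le y-1/L$. It has score above $y$ if $\mu_k\ge y+1/L$.
\item[(c)] Let $n<L^5$ and $s\le T$. Suppose that $h$ of the rounds $K<t\le s$ with $N_k(t-1)=n$ have $\theta_{k,t}>y$. Then there are at most $(h+1)L^8e^{V_{k,n}(y)}$ rounds $K<t\le s$ with $N_k(t-1)=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the subgaussian tail bound and a union bound. In (b), part (a) puts the sample mean on the same side of $y$ as $\mu_k$, with $nd(\bar X_{k,n},y)\ge L^3/C$. This settles UCB, and \eqref{eq:S1} settles TS.

In (c), a UCB score of at most $y$ requires $t\le e^{V_{k,n}(y)}$. For TS, condition on a table satisfying (a). Then $V_{k,n}(y)\le CL^5$. By \eqref{eq:S2}, each round at this count has a score above $y$ with conditional probability $p\ge e^{-V_{k,n}(y)}/(CL^5)$. A run of $\lceil L^2/p\rceil$ failures starting in a given round has probability at most $e^{-L^2}$. If there is no such run, the number of rounds is at most $(h+1)\lceil L^2/p\rceil$.
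\end{proof}

Let $b_T^+$ and $b_T^-$ denote the right side of \eqref{eq:skip} with $M_t$ replaced by its positive and negative parts. Thus $b_T=b_T^+-b_T^-$.

\begin{lemma}\label{lem:upper}
Suppose $\max_{k\ge2}\mu_k+1/L\le y\le\mu_1-1/L$. Outside a negligible event,
\begin{equation}\label{eq:skips}
\begin{gathered}
\text{there are at most $L^{14}e^{V_{1,n}(y)}$ skips while arm 1 has count $n$, for $1\le n<L^5$,}\\
\text{and at most $KL^5$ skips while its count is at least $L^5$.}
\end{gathered}
\end{equation}
Let $\mathcal W$ be the event that $V_{1,n}(y)\ge L-30\log L$ for some $n<L^5$. Then $\{N_1\le T/2\}\setminus\mathcal W$ is negligible. For $0\le g\le\gamma(y)$, with $g$ in a bounded range,
\[
\PR(\mathcal W)+p_T\le L^CT^{-g},\qquad \E(T-N_1)\le L^C(1+T^{1-g}),\qquad b_T^++b_T^-\le L^C(T^{-g}+T^{-3/2}).
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:typical}. If arm 1 is skipped with a score above $y$, then by (b) the arm pulled has fewer than $L^5$ previous pulls. This happens at most $KL^5$ times. Parts (b) and (c), with $h\le KL^5+1$, give \eqref{eq:skips}. Off $\mathcal W$, the total number of skips is then at most $K+TL^{-11}+KL^5\le T/L^2$.

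For $u>0$, the event $\{V_{1,n}(y)\ge u\}$ is either empty or equal to $\{\bar X_{1,n}\le x\}$, where $x<y$ and $nd(x,y)=u$. By Chernoff's bound, its probability is at most $e^{-n\Lambda_1(x)}\le e^{-gu}$. This bounds $\PR(\mathcal W)$, and hence $p_T$. It also gives
\[
\E e^{\min(V_{1,n}(y),L)}\le1+\int_0^Le^{(1-g)u}\,du\le L(2+T^{1-g}).
\]
Together with \eqref{eq:skips}, this bounds $\E(T-N_1)$.

Finally, (a) gives $|M_t|\le L\sqrt{N_1(t)}\le L\sqrt{D_t}$, and $D_t$ takes distinct values at distinct skips. The absolute values of the terms in \eqref{eq:skip} therefore sum to at most $3L$. We use this bound on $\{N_1\le T/2\}$. On the complement, every $D_t$ exceeds $T/2$. A skip at a count below $L^5$ then contributes at most $4L^4T^{-2}$, and the other skips contribute at most $KL^6(T/2)^{-3/2}$ in total. Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{lem:lln}
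Suppose the means converge to $m_1,\dots,m_K$, in any order and with ties allowed. Suppose that $m=\max_km_k$ is interior to $J$. If $m_j<m$, then $N_j(T)/L$ and $N_j(\lfloor T/2\rfloor)/L$ both converge in probability to $1/d(m_j,m)$.
\end{lemma}

\begin{proof}
By the subgaussian tail bound, $\sup_nn^{1/4}|\bar X_{k,n}-\mu_k|$ is tight, uniformly over instances. We use this in both directions.

For the lower bound, take $y_+=\max_k\mu_k+1/L$ and $s=\lfloor T/2\rfloor$. By Lemma~\ref{lem:typical}(b), at most $KL^5$ rounds contain a score above $y_+$. Summing part (c) over the counts shows that, outside a negligible event,
\begin{equation}\label{eq:deep}
N_j(s)\ge L^5\qquad\text{or}\qquad\max_{n\le N_j(s)}V_{j,n}(y_+)\ge L-19\log L.
\end{equation}
For fixed $A$, we have $\max_{n\le AL}V_{j,n}(y_+)\le(Ad(m_j,m)+o_P(1))L$. Hence $\PR(N_j(s)\le AL)\to0$ whenever $A<1/d(m_j,m)$.

For the upper bound, fix a level $y\in(m_j,m)$ and an arm $i$ with $m_i=m$. Call a round \emph{low} if all scores are at most $y$. We claim that the number of low rounds is $O_P(1)$. Under UCB, a low round has $t\le\exp(\sup_nV_{i,n}(y))$, and this bound is tight.

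Under TS, condition on the table. Let $\pi_n$ be the probability that arm $i$ has a score above $y$ at count $n$. In any round at that count in which the other scores are at most $y$, arm $i$ exceeds $y$ and is pulled with probability $\pi_n$. The expected number of low rounds is therefore at most $\sum_n(1-\pi_n)/\pi_n$. This sum is tight by \eqref{eq:S1} and \eqref{eq:S2}, which proves the claim.

Put $n_0=(1+2\epsilon)L/d(m_j,y)$. With probability tending to one, $V_{j,n}(y)\ge(1+\epsilon)L$ for all $n\ge n_0$. In that case, the conditional probability that arm $j$ ever has a score above $y$ at these counts is at most $T^{-\epsilon}$. Otherwise, every pull of arm $j$ at these counts occurs in a low round. Thus $N_j\le n_0+O_P(1)$. Let $\epsilon\downarrow0$ and $y\uparrow m$.
\end{proof}

In particular, at a fixed instance with a unique best arm, every $N_k$ tends to infinity and $N_1/T\to1$, in probability.

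\section{Proofs of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:gauss}}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
It suffices to consider a convergent sequence of parameters. Write
\[
u=u_T,\qquad q=\bar\Phi\bigl((\Delta+u)/\sigma_1\bigr),\qquad \xi=\mu_2-X_{1,1},\qquad T'=\lfloor T-T/L\rfloor.
\]
For both algorithms, $u=\sqrt{cL}+O(\log L/\sqrt L)$. Hence $q=T^{-\gamma_G+o(1)}$ and $uq\sim\sigma_1\phi((\Delta+u)/\sigma_1)$. We must show that $b_T\sim-\omega uq$.

\emph{Step 1: $\PR(N_1(s)=1)\sim\omega q$ for $s\in\{T',T\}$.} At count one, arm 1 has score $X_{1,1}+\zeta_t$. Here $\zeta_t=\sqrt{c\log t}$ for UCB, and the $\zeta_t$ are independent $N(0,c/2)$ variables for TS. Let $\vartheta_t$ be the score that arm 2 would have in round $t$ at count $t-2$. Up to a null event,
\[
\{N_1(s)=1\}=\{\xi>\Xi\},\qquad \Xi=\max_{3\le t\le s}(\zeta_t+\mu_2-\vartheta_t),
\]
and $\Xi$ is independent of $\xi$. The terms with $t<L^6$ have maximum $O_P(\sqrt{\log L})$. As in Lemma~\ref{lem:typical}(b), outside a negligible event we have $|\vartheta_t-\mu_2|\le1/L$ for $L^6\le t\le T$. Put
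\[
G=\frac{2u}{c}(\Xi-u),\qquad G_0=\frac{2u}{c}\Bigl(\max_{L^6\le t\le s}\zeta_t-u\Bigr).
\]
Then $G-G_0\to0$ in probability, and $G\ge G_0-1$ outside a negligible event.

For UCB, $G_0\to0$. For TS, put $z=\bar\Phi^{-1}(1/T)$. Since $T\bar\Phi(z+w/z)\to e^{-w}$, the variable $G_0$ converges to the standard Gumbel law. The normal hazard rate at $x$ lies between $x$ and $\max(x,0)+1$. The lower bound gives $T\bar\Phi(z-w/z)\ge e^{w/2}$ for $0\le w\le z^2$. In that range, therefore,
\begin{equation}\label{eq:gumbel}
\PR(G_0\le-w)\le\exp(-e^{w/2}/2).
\end{equation}
In particular, $\{\Xi<u-1\}$ is negligible under both algorithms.

Let $R=\bar\Phi((\Delta+\Xi)/\sigma_1)/q$. The hazard bounds give $R=\exp(-\gamma_GG+o_P(1))$ and $R\le\exp(C\max(-G,0))$. Also $R\le1/q\le T^C$. With \eqref{eq:gumbel}, these bounds make $R$ uniformly integrable. A standard Gumbel variable $G_\infty$ satisfies $\E e^{-aG_\infty}=\Gamma(1+a)$ for $a>0$. Hence $\E R\sim\omega$, which proves Step 1.

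\emph{Step 2: the leading term.} Since $\E M_T=0$, we have $b_T=\E Y$, where $Y=M_T(1/N_1-1/T)$. On $\{N_1=1\}$ we have $Y=-(1-1/T)(\Delta+\xi)$. The event $\{N_1(s)=1,\ \xi<u-1\}$ is negligible, and
\begin{equation}\label{eq:far}
\E[\Delta+\xi;\ \xi>u+1]=\sigma_1\phi\bigl((\Delta+u+1)/\sigma_1\bigr)=o(uq).
\end{equation}
Step 1 now gives $\E[Y;N_1=1]\sim-\omega uq$.

\emph{Step 3: the remainder.} The event $\mathcal A=\{N_1(T')=1<N_1\}$ has probability $o(q)$ by Step 1, and it is independent of $(X_{1,i})_{i\ge2}$. Moreover,
\[
|Y|\le|\Delta+\xi|+\sup_{n\ge2}\frac1n\Bigl|\sum_{i=2}^n(X_{1,i}-\mu_1)\Bigr|,
\]
and the supremum has bounded mean. Using \eqref{eq:far} and the negligible event from Step 2, we obtain $\E[|Y|;\mathcal A]=o(uq)$.

It remains to treat $\{N_1(T')\ge2\}$. Take $y=\mu_2+1/L$ and $\ell=L-30\log L$. For $n\ge2$,
\[
\PR(V_{1,n}(y)\ge\ell)=\bar\Phi\Bigl(\frac{\sqrt n(\mu_1-y)+\sqrt{c\ell}}{\sigma_1}\Bigr)\le\bar\Phi\Bigl(\frac{1.4\Delta+u}{\sigma_1}\Bigr)\le qe^{-\sqrt L/C}.
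\]
Since $|Y|\le L$ outside a negligible event, the union of these events over $2\le n<L^5$ contributes $o(q)$. Off that union, \eqref{eq:skips} allows at most $T/L^2$ skips after round $T'$. Then $N_1\ge T/(2L)$ and $|Y|\le2L^{3/2}T^{-3/2}(T-N_1)$. By Lemma~\ref{lem:upper} with $g=\gamma_G$, this contributes at most $L^C(T^{-3/2}+T^{-1/2-\gamma_G})$. This is $o(q)$ because $\gamma_G<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The fitted parameters are consistent, so Proposition~\ref{prop:gauss} applies to $P^*$ with probability tending to one. Since $N_1/T\to1$, Kolmogorov's maximal inequality shows that $\hat\mu_1-\mu_1$ and $\hat\sigma_1-\sigma_1$ are $O_P(T^{-1/2})$. Lemma~\ref{lem:lln} gives $N_2/L\to c/\Delta^2$. The central limit theorem remains valid at a random index that is asymptotic in probability to a deterministic one (Anscombe's theorem). Hence $u_T(\hat\mu_2-\mu_2)$ converges in distribution to $\Delta\sigma_2Z$. Substituting into Proposition~\ref{prop:gauss} gives
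\[
\log(b_T^*/b_T)=u_T(\hat\mu_2-\mu_2)/\sigma_1^2+o_P(1),
\]
which proves the first claim. By Lemma~\ref{lem:identity}, the ratio $b_T^*/b_T$ is nonnegative. Fatou's lemma gives $\liminf\E[b_T^*/b_T]\ge e^{\rho^2/2}$. Finally, $\tilde b_T/|b_T|=\E[b_T^*/b_T]-1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:real} and~\ref{thm:boot}}\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let the instances $P^T$ converge weakly to $P$. A superscript $T$ marks their means and transforms. Put $y=\max_{k\ge2}\mu_k^T+1/L$, so that $y\to\mu_2$.

\emph{Step 1: upper bounds.} Suppose that $0\le x_T<y$ and $x_T\to x$ along a subsequence. Since $\eta_1^T\to\eta_1$ pointwise, we have $\liminf\Lambda_1^T(x_T)\ge\Lambda_1(x)>0$. Also $d(x_T,y)\to d(x,\mu_2)$. The lower limit of the ratio is thus at least $\gamma$, and it is infinite if $x=\mu_2$. By compactness, $\liminf\gamma^T(y)\ge\gamma$. Lemma~\ref{lem:upper} gives
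\begin{equation}\label{eq:up}
\PR(\mathcal W)+p_T\le T^{-\gamma+o(1)},\qquad b_T^++b_T^-\le T^{-\min(\gamma,3/2)+o(1)}.
\end{equation}

\emph{Step 2: lower bounds.} Fix $\lambda<0$ with $x=\eta_1'(\lambda)<\mu_2$. Let $Q^T$ be obtained by tilting $P_1^T$ with parameter $\lambda$. Under $Q^T$, arm 1 is suboptimal and its mean tends to $x$. By Lemma~\ref{lem:lln}, its count is $(1+o_P(1))L/d(x,\mu_2)$ throughout the second half of the horizon. Its sample mean is $x+o_P(1)$ uniformly over those rounds. The log likelihood ratio of the observed data is therefore, under $Q^T$,
\[
\log\frac{dQ^T}{dP^T}=N_1\bigl(\lambda\hat\mu_1-\eta_1^T(\lambda)\bigr)=\Bigl(\frac{\Lambda_1(x)}{d(x,\mu_2)}+o_P(1)\Bigr)L.
\]
Let $\mathcal S$ be the event that $N_1\le L^2$ and $M_t\le-1$ for all $T/2\le t\le T$, where $M_t$ is still centered at $\mu_1^T$. Its $Q^T$-probability tends to one. Hence its $P^T$-probability is at least $T^{-\Lambda_1(x)/d(x,\mu_2)+o(1)}$.

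On $\mathcal S$, the last skip occurs after $T/2$ and has $D_t=N_1$. Its term in \eqref{eq:skip} is at most $-1/(2L^4)$. The available values of $x$ fill the open interval between the left endpoint of the support of $P_1$ and $\mu_2$. The function $\Lambda_1$ is right-continuous at that endpoint and infinite below it. Optimizing over $x$ gives
\begin{equation}\label{eq:low}
p_T\ge T^{-\gamma+o(1)},\qquad b_T^-\ge T^{-\gamma+o(1)}.
\end{equation}

\emph{Step 3: the positive terms.} We show that, for some $\epsilon>0$,
\begin{equation}\label{eq:plus}
b_T^+\le T^{-3/2+o(1)}+T^{-\gamma-\epsilon+o(1)}.
\end{equation}
Together with \eqref{eq:up} and \eqref{eq:low}, this proves the theorem. We discard negligible events throughout.

A skip with $M_t>0$ occurs at a count whose depth $V_{1,n}(y)$ is zero. By \eqref{eq:skips}, there are at most $L^{20}$ such skips, and each contributes at most $LD_t^{-3/2}$. For a small $\beta\in(0,1/4]$, let $\mathcal B$ be the event that one of them has $D_t\le T^\beta$. Since $N_1\le D_t$, up to a negligible term we have
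\begin{equation}\label{eq:plus2}
b_T^+\le L^{21}\bigl\{(T/2)^{-3/2}+T^{-3\beta/2}p_T+\PR(\mathcal B)\bigr\}.
\end{equation}

On $\mathcal B$ we have $N_1\le T^\beta$, so $\mathcal W$ occurs. The skip in question has $t\ge T-T^\beta$. By Lemma~\ref{lem:typical}(b), at most $T^\beta+KL^5$ rounds contain a score above $y$. By part (c), every arm $k$ therefore reaches, by time $T/2$, a count $n_k$ such that
\[
n_k\ge L^5\qquad\text{or}\qquad V_{k,n_k}(y)\ge(1-2\beta)L.
\]
Since $d$ is bounded on $[0,1]\times J$, in both cases $n_k\ge\kappa L$. The constant $\kappa>0$ does not depend on $\beta$.

Put $z=(\mu_1+\mu_2)/2$ and $\kappa'=d(\mu_2,z)/3$. Choose $0<\delta<(z-\mu_2)/3$ such that $|d(x,z)-d(x',z)|\le\kappa'$ whenever $x,x'\in[0,1]$ and $|x-x'|\le2\delta$. Let $\mathcal E$ be the event that $|\bar X_{k,n}-\mu_k^T|\le\delta$ for all $k\ge2$ and $n\ge\kappa L$. This event is independent of $\mathcal W$. Hoeffding's inequality gives $\PR(\mathcal E^c)\le CT^{-2\kappa\delta^2}$.

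Take $2\beta\le\kappa\kappa'$. We claim that on $\mathcal B\cap\mathcal E$,
\begin{equation}\label{eq:others}
V_{k,n}(z)\ge L\qquad\text{for all }k\ge2\text{ and }n\ge n_k.
\end{equation}
This is immediate if $n_k\ge L^5$. Otherwise, let $x=\bar X_{k,n_k}$ and $x'=\bar X_{k,n}$. Then $x<y$, $|x-x'|\le2\delta$ and $x'<z$. Both of our divergences satisfy $d(x,z)\ge d(x,y)+d(y,z)$ for $x<y<z$. Hence $d(x',z)\ge d(x,y)+\kappa'$. It follows that $V_{k,n}(z)\ge(1-2\beta+\kappa\kappa')L\ge L$, as claimed.

At the skip in question, arm 1 has a count $n\ge\kappa L$ and a sample mean above $\mu_1^T$. Thus $nd(\bar X_{1,n},z)\ge\kappa''L$, where $\kappa''=\kappa d(\mu_1,z)/2$. A skip requires that its score be at most $z$, or that another score exceed $z$. Under UCB, the first is impossible, and \eqref{eq:others} rules out the second. Under TS, condition on the table. By \eqref{eq:S1}, the probability of such a draw in some round $t\ge T-T^\beta$ is at most $(T^\beta+1)(T^{-\kappa''}+K/T)$. Up to a negligible term, therefore,
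\[
\PR(\mathcal B)\le\PR(\mathcal W)\bigl\{CT^{-2\kappa\delta^2}+(T^\beta+1)(T^{-\kappa''}+K/T)\bigr\}.
\]
Take also $\beta\le\kappa''/2$. Then \eqref{eq:up} and \eqref{eq:plus2} give \eqref{eq:plus}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:beta}]
For $x\le v$ we have $\kl(x,v)=\int_0^v(1-x/s)_+\,ds/(1-s)$. The factor $(1-x/s)_+$ is nondecreasing in $s$. For $x<y<\mu_1$, comparison with its value at $s=y$ gives
\[
\frac{\kl(x,\mu_1)-\kl(x,y)}{\kl(x,y)}\ge\frac{\kl(0,\mu_1)-\kl(0,y)}{\kl(0,y)}.
\]
So the infimum in \eqref{eq:gamma} is attained at $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Every $N_k$ tends to infinity in probability. By the Glivenko--Cantelli theorem, the EB instance converges weakly to $P$ in probability. Every subsequence therefore has a further subsequence along which this convergence is almost sure. Theorem~\ref{thm:real} applies along it, which proves (a).

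In (b), the fitted means and variances are consistent, and Proposition~\ref{prop:gauss} gives the limit. Since $-b_T^*\ge0$ by Lemma~\ref{lem:identity}, it follows that $\E[-b_T^*]\ge T^{-\gamma_G+o(1)}$. If $\gamma_G<\gamma$, this dominates $|b_T|$ by Theorem~\ref{thm:real}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nogo}}

(a) The ratio $\Lambda_1(x)/d(x,\mu_2)$ is lower semicontinuous on $[0,\mu_2)$, and it tends to infinity as $x\uparrow\mu_2$. It therefore attains the value $\gamma$ at some $x_0<\mu_2$. The function $d(x_0,\cdot)$ has a positive derivative at $\mu_2$. Hence, for some $\kappa>0$ and all small $\epsilon>0$,
\[
\gamma(\mu_2+\epsilon)\le\frac{\Lambda_1(x_0)}{d(x_0,\mu_2+\epsilon)}\le\gamma-\kappa\epsilon.
\]
Since $\sigma_2>0$, we have $\mu_2+\epsilon\in\mathcal Y$ and $I(\mu_2+\epsilon)=O(\epsilon^2)$ for small $\epsilon$. Thus $\bar\gamma<\gamma$.

(b) Fix $y=\eta_2'(\lambda)\in\mathcal Y$. The instance $P^{(y)}$ satisfies Assumption~\ref{ass}, and its exponent is $\gamma(y)$. Under $P^{(y)}$, Lemma~\ref{lem:lln} gives
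\[
\log\frac{dP^{(y)}}{dP}=N_2\bigl(\lambda\hat\mu_2-\eta_2(\lambda)\bigr)=(I(y)+o_P(1))L.
\]
Let $U_T\ge0$ be a statistic with $U_T=T^{-s+o_P(1)}$ under $P^{(y)}$. For any $\epsilon>0$, with $P^{(y)}$-probability tending to one, we have $U_T\ge T^{-s-\epsilon}$ and $dP/dP^{(y)}\ge T^{-I(y)-\epsilon}$. Hence
\begin{equation}\label{eq:tilt}
\E_PU_T=\E_{P^{(y)}}\Bigl[U_T\frac{dP}{dP^{(y)}}\Bigr]\ge T^{-I(y)-s+o(1)}.
\end{equation}
Since $\bar\gamma<3/2$, points that come close enough to the infimum in \eqref{eq:gbar} have $\gamma(y)<3/2$. At these points, Theorem~\ref{thm:real} and the matching assumption give $S_T=T^{-\gamma(y)+o_P(1)}$ under $P^{(y)}$. Thus $\E_PS_T\ge T^{-\bar\gamma+o(1)}$. By part (a) and Theorem~\ref{thm:real}, $|b_T|$ is smaller by a power of $T$. This proves the bound. The positive part of the EB correction matches the decay rate by Theorem~\ref{thm:boot}(a). When $K=2$, it equals $-b_T^*$ by Lemma~\ref{lem:identity}.

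(c) Under $P^{(y)}$ we have $\hat\mu_1-\mu_1=O_P(T^{-1/2})$ and $|b_T^*|=T^{-\gamma(y)+o_P(1)}$. Apply \eqref{eq:tilt} to $U_T=(\tilde\mu_1-\mu_1)^2$, with $s=2\gamma(y)$. For the sample mean, $\E_P(\hat\mu_1-\mu_1)^2\le4\E M_T^2/T^2+p_T\le1/T+p_T$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

Put $y_+=\mu_1+1/L$ and $\hat y=\max_{k\ge2}\hat\mu_k$.

\emph{Step 1: a count with small depth is rarely the final count.} Fix $k\ge2$ and $n<L^5$. We claim that, for tables satisfying Lemma~\ref{lem:typical}(a) and up to a negligible term,
\begin{equation}\label{eq:time}
\PR(N_1>T/2,\ N_k=n\mid\text{table})\le L^CT^{-1}e^{V_{k,n}(y_+)}.
\end{equation}
Condition also on the history through $t_0=\lceil3T/4\rceil$. We may assume that $N_1(t_0)\ge T/4$, since otherwise the event is impossible. Put $\delta=T^{-2/5}$ and modify the remaining rounds in two ways. Project the score of arm 1 onto $[\mu_1-\delta,\mu_1+\delta]$, and remove every other arm once its count is at least $L^5$. By \eqref{eq:S1}, this changes the actions only on a negligible event.

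Take the vector of counts of arms $2,\dots,K$ as the state. Let $f_j$ and $F_j$ be the density and distribution function of the score of a remaining arm $j\ge2$. If arm 1 has score $v$, then arm $j$ is pulled with probability
\[
\pi_j(v)=\int_v^1f_j(u)\prod_{i\ne j}F_i(u)\,du,
\]
where the product is over the other remaining suboptimal arms. Since the $F_i$ are nondecreasing, for $|v-\mu_1|\le\delta$ we have
\[
0\le-\frac{\pi_j'(v)}{\pi_j(v)}\le\frac{f_j(v)}{1-F_j(v)}\le\frac{n_j+1}{1-v}\le CL^5.
\]
The third inequality uses \eqref{eq:bin} and $f_j(v)=(n_j+1)\PR(\mathrm{Bin}(n_j,v)=n_j\bar X_{j,n_j})$, where $n_j$ is the count of arm $j$. In every round, the probability of pulling arm $j$ thus lies between $\pi_j(\mu_1+\delta)$ and $e^{CL^5\delta}\pi_j(\mu_1+\delta)$.

Compare the modified process with the time-homogeneous chain in which arm 1 always has score $\mu_1+\delta$. In that chain, the probability of staying in a state is at least as large. A path visits at most $m=KL^5$ states, and $e^{CmL^5\delta}\le2$. Every path therefore has at most twice its probability under the homogeneous chain.

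In the homogeneous chain, condition on the sequence of distinct states. The holding times $\tau_i$ are then independent geometric variables, with parameters $\alpha_i$. If arm $k$ has count $n$ in state $i$, then \eqref{eq:S2} gives
\[
\alpha_i\ge1-F_k(y_+)\ge L^{-6}e^{-V_{k,n}(y_+)}.
\]
The probability of being in state $i$ after $s=T-t_0$ steps is $\PR(\tau_1+\dots+\tau_i=s+1)/\alpha_i$. If the sum equals $s+1$, some $\tau_l$ is at least $(s+1)/m$. A geometric variable satisfies $\PR(\tau_l=h)\le1/h$. Conditioning on the other holding times and summing over $l$ gives
\[
\PR(\tau_1+\dots+\tau_i=s+1)\le m^2/(s+1).
\]
Summing over the at most $m$ values of $i$ proves \eqref{eq:time}.

\emph{Step 2: large deviations of $\hat y$.} We claim that for fixed $y\in(\mu_2,\mu_1)$,
\begin{equation}\label{eq:ld}
\PR(N_1>T/2,\ \hat y\ge y)\le T^{-\min(I(y),2)+o(1)}.
\end{equation}
By Lemma~\ref{lem:typical}(a), it suffices to consider the events $\{N_1>T/2,\ N_k=n,\ \hat\mu_k=x\}$ with $k\ge2$, $n<L^5$ and $x\ge y$. There are at most $L^{11}$ of them. Put $v=n\kl(x,y_+)$ and $w=n\kl(x,\mu_k)$. By Chernoff's bound, such an event has probability at most $e^{-w}$.

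We need a second bound. By \eqref{eq:deep}, outside a negligible event the table must satisfy
\[
\bar X_{k,n}=x\qquad\text{and}\qquad\max_{n'\le n}V_{k,n'}(y_+)\ge L-19\log L.
\]
If arm $k$ had mean $y_+$, this would have probability at most $L^{24}/T$, again by Chernoff's bound. On $\{\bar X_{k,n}=x\}$, the likelihood ratio of mean $\mu_k$ to mean $y_+$ for the first $n$ rewards is $e^{v-w}$. The true probability of this table event is thus at most $L^{24}T^{-1}e^{v-w}$. Combining this with \eqref{eq:time}, our event has probability at most
\[
\min\bigl\{e^{-w},\ L^CT^{-2}\exp\bigl(v-w+v\,\I{x<y_+}\bigr)\bigr\},
\]
up to a negligible term.

If $x\ge y_+$, then $v\le w$ and the bound is at most $L^CT^{-2}$. If $y\le x<y_+$, then $w\ge rv$, where $r=\min\{2,\kl(y,\mu_2)/\kl(y,y_+)\}$. Use the first bound when $v\ge L$ and the second when $v<L$. Both give at most $L^CT^{-r}$. Since $r\to\min(I(y),2)$, this proves \eqref{eq:ld}.

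\emph{Step 3: averaging the correction.} Fix $\epsilon>0$. The function $\gamma(\cdot)$ is continuous by \eqref{eq:beta}, and $I(y)\to\infty$ as $y\uparrow\mu_1$. Choose $\mu_2=y_0<y_1<\dots<y_h<\mu_1$ such that $I(y_h)\ge2$ and $\gamma(y_i)\ge\gamma(y_{i-1})-\epsilon$ for each $i$.

We always have $|b_T^*|\le1$. By Theorem~\ref{thm:real} and \eqref{eq:ld}, the event $\{N_1\le T/2\}\cup\{\hat y\ge y_h\}$ contributes at most $T^{-\min(\gamma,2)+o(1)}$ to $\E|b_T^*|$. Off this event and a negligible one, $|\hat\mu_1-\mu_1|\le2L/\sqrt T$. If moreover $\hat y<y_i$, apply Lemma~\ref{lem:upper} in the bootstrap world at level $y_i+1/L$. With \eqref{eq:beta}, it gives
\[
|b_T^*|\le T^{-\min(\gamma(y_i),3/2)+o(1)}
\]
uniformly. The event $\{\hat y<\mu_2\}$ therefore contributes at most $T^{-\min(\gamma,3/2)+o(1)}$. The event $\{y_{i-1}\le\hat y<y_i\}$ contributes at most $T^{-\bar\gamma+\epsilon+o(1)}$. This uses \eqref{eq:ld} for $i\ge2$, and $I(y_0)=0$ for $i=1$. As $\epsilon$ is arbitrary,
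\[
\E|b_T^*|\le T^{-\bar\gamma+o(1)}.
\]

Finally, $b_T^*\le T^{-3/2+o(1)}$ uniformly when $|\hat\mu_1-\mu_1|\le2L/\sqrt T$ and $\hat y\in[\mu_2,y_h]$. Otherwise, a convergent subsequence of these Bernoulli instances would contradict Theorem~\ref{thm:real}. The other events were bounded above, so
\[
\E\max(b_T^*,0)\le T^{-\min(\gamma,3/2)+o(1)}.
\]
The proof of Theorem~\ref{thm:nogo}(b) gives $\E\max(-b_T^*,0)\ge T^{-\bar\gamma+o(1)}$. Since $\bar\gamma<\min(\gamma,3/2)$, we conclude that
\[
\tilde b_T=b_T+\E\max(-b_T^*,0)-\E\max(b_T^*,0)=T^{-\bar\gamma+o(1)}.
\]
This completes the proof. \qed

\end{document}
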